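# The Deterministic ELBO Is Not a Lower Bound: Sharp Rates for Covariance Propagation in Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance propagation gives a sample-free substitute for the evidence lower bound (ELBO) of a Bayesian neural network. We ask whether this substitute still bounds the evidence once activation covariances are exact. It does with one hidden layer, and it can fail with two. For deep ReLU networks we determine the size of the failure. The exact evidence charges $\Omega(D)$ nats for $D$ random labels. At width $n$, the optimized deterministic objective charges $\Theta(n\log(2D/n))$ on well-conditioned inputs, and $\Theta(n\log^2D)$ on the Boolean cube when the first layer is wide. As a consequence, every near-optimal variational distribution reports vanishing training error, while networks sampled from it do asymptotically no better than predicting zero.

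## 1 INTRODUCTION

This paper determines how far training can exploit the Gaussian assumption in moment propagation. Variational inference for a Bayesian neural network (BNN) maximizes the ELBO. Because the ELBO never exceeds the log evidence, a model can fit noise only by paying a proportional Kullback–Leibler (KL) penalty.

Deterministic variational inference (DVI; A. Wu et al., 2019) evaluates the ELBO by propagating means and covariances. Its propagation step makes two approximations: pre-activations are treated as Gaussian, and activation covariances are estimated. Wright, Nakahira and Moura (2024) remove the second with an exact series, and list a theory of the first as an open direction. The first is usually defended by the central limit theorem. However, an optimizer may choose any variational distribution, including one for which that defense fails.

We therefore ask: *with exact covariances, is the deterministic ELBO a lower bound on the log evidence, and if not, what does it charge for pure noise?* A network on which propagation is inaccurate does not settle this question, since the KL penalty might make that network too expensive to select.

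We show that the penalty is far too small, and we find its exact order. Section 3 states the results, which are summarized in Table 1. Section 4 explains the mechanism: for $\Theta(n)$ nats, the propagation equations can double a signal hidden below the weight noise. Complete proofs are in the appendices.

**Table 1:** Cost in nats of $D$ random labels. The exact cost is $\Omega(D)$ in every row. The lower bounds in the last two rows assume a prior weight variance below the Kaiming value.

| Setting | Optimized deterministic cost |
|---|---|
| One hidden layer | at least the exact cost |
| Two hidden layers, well-conditioned inputs, $n$ fixed, $D\to\infty$ | $O(D/n)$ |
| Optimal depth, well-conditioned inputs, $n\le D$ | $\Theta(n\log(2D/n))$ |
| Optimal depth, Boolean cube, first layer of width $D$, $n\le D^{1/20}$ | $\Theta(n\log^2D)$ |

## 2 RELATED WORK

### 2.1 Uncertainty Propagation

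Gaussian moment propagation appears in Frey and Hinton (1999), Hernández-Lobato and Adams (2015), and Gast and Roth (2018). Kuang and Lin (2026) give closed forms for the covariances that Wright et al. (2024) express as a series. They also prove small-variance error bounds, and exhibit a two-layer network on which moment matching is arbitrarily wrong. That example is the closest negative result we know. It has fixed weights and involves no prior or training objective. W. Wu et al. (2026) prove accuracy guarantees for wide networks with random weights and polynomial activations.

Our construction uses two known features of signal propagation. The variance map of Poole et al. (2016) can have an unstable fixed point for a shifted ReLU (Price et al., 2024). A ReLU also raises the mean of its input and lowers its variance (Luther and Seung, 2019). Our lower bounds use the idea, due to Gelbrich (1990), that moment matching cannot increase quadratic transport distance.

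### 2.2 Bayesian Neural Networks

A. Wu et al. (2019) support the Gaussian assumption experimentally, and Thompson et al. (2026) document its inaccuracy in predictive tails. Shekhovtsov et al. (2020) study biased training approximations for stochastic binary networks. Clerico et al. (2023) justify Gaussian training for a simple wide architecture, and Coker et al. (2022) show that wide mean-field networks with odd activations ignore the data. Both of these results let the width tend to infinity. We instead track the global optimum jointly in width and sample size.

Reading the ELBO as a description length is due to Hinton and van Camp (1993). Testing a learning principle on random labels follows Zhang et al. (2017).

## 3 THE DETERMINISTIC ELBO

### 3.1 Problem Formulation

The data are inputs $\mathbf x_k\in\mathbb R^d$ and labels $t_k\in\{-1,1\}$, for $k=1,\dots,D$. Each of $L$ hidden layers applies $\mathbf y=\mathbf W\mathbf z+\mathbf b$ and then the element-wise ReLU $g$. A final affine layer gives a scalar $f(\mathbf x)$. The likelihood is $\mathcal N(t;f(\mathbf x),\tau^2)$, with $\tau$ fixed.

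Under the prior $p$, all parameters are independent. Biases are $\mathcal N(0,1)$ and weights are $\mathcal N(0,\omega)$, where $\omega=s^2/\text{fan-in}$. The variational distribution $q$ is a factorized Gaussian, with $W_{ij}\sim\mathcal N(M_{ij},V_{ij})$ and $b_i\sim\mathcal N(\beta_i,v_i)$. With $h(x)=x-1-\log x$, the KL cost $\kappa$ of a layer satisfies

$$2\kappa=\frac{\|\mathbf M\|_F^2}{\omega}+|\boldsymbol\beta|^2+\sum_{i,j}h(V_{ij}/\omega)+\sum_i h(v_i).\tag{1}$$

Moments cross an affine map by

$$\boldsymbol\mu_{\mathbf y}=\mathbf M\boldsymbol\mu_{\mathbf z}+\boldsymbol\beta,\qquad \boldsymbol\Sigma_{\mathbf y}=\mathbf M\boldsymbol\Sigma_{\mathbf z}\mathbf M^\top+\operatorname{diag}(\mathbf v+\mathbf V\mathbf a),\tag{2}$$

where $a_j=\mathbb E[z_j^2]$. They cross the activation by treating $\mathbf y$ as Gaussian. For Gaussian $\mathbf y$ with means $\mu_i$, standard deviations $\sigma_i$ and correlations $\rho_{ij}$, Theorem 1 of Wright et al. (2024) states that

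$$\operatorname{Cov}(g(y_i),g(y_j))=\sum_{r=1}^\infty\frac{\rho_{ij}^r}{r!}\Big(\sigma_i^r\frac{\partial^r\mathbb E g(y_i)}{\partial\mu_i^r}\Big)\Big(\sigma_j^r\frac{\partial^r\mathbb E g(y_j)}{\partial\mu_j^r}\Big).\tag{3}$$

We compute activation means and variances exactly, and keep $K\in\{0,1,\dots,\infty\}$ terms of (3) off the diagonal. Thus $K=\infty$ is exact covariance propagation, and $K=0$ propagates variances only. All results hold for each $K$, with constants independent of $K$.

**Definition 1.** Let $\hat\mu_k$ and $\hat\sigma_k^2$ be the propagated output moments at $\mathbf x_k$. The *deterministic cost* and the *exact cost* are

$$\hat F(q)=\frac1{2\tau^2}\sum_k\big[(t_k-\hat\mu_k)^2+\hat\sigma_k^2\big]+\mathrm{KL}(q\|p),$$

$$F_0=-\log\mathbb E_p\exp\Big(-\frac1{2\tau^2}\sum_k(t_k-f(\mathbf x_k))^2\Big).$$

Up to the common constant $\frac D2\log(2\pi\tau^2)$, these are the negative deterministic ELBO and the negative log evidence. The deterministic ELBO is a lower bound precisely when $\hat F(q)\ge F_0$.

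### 3.2 The Exact Cost of Random Labels

The following is a standard change-of-measure argument, as in PAC-Bayes theory (McAllester, 1999). It is proved in Appendix A.

**Proposition 1.** *Fix the architecture and the inputs, and let the labels be independent and uniform. Put $c_\tau=\log\frac{2}{1+e^{-1/(2\tau^2)}}>0$.*

*(a) For $r>0$, with probability at least $1-e^{-r}$, we have $F_0\ge c_\tau D-r$.*

*(b) For $\gamma>0$, with probability at least $1-e^{-\gamma D}$, every $q$ with $\mathrm{KL}(q\|p)\le\gamma D$ satisfies $\frac1D\sum_k\mathbb E_q(t_k-f(\mathbf x_k))^2\ge1-4\sqrt\gamma$.*

### 3.3 Deep Networks

Call the inputs *well-conditioned* if $|\mathbf x_k|^2=d$ and the matrix $(\mathbf x_k\cdot\mathbf x_l/d)_{k,l}$ has eigenvalues in a fixed interval $[\lambda,\Lambda]\subset(0,\infty)$. The constants $c,C>0$ depend only on $s,\tau,\lambda,\Lambda$, and may change from line to line.

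**Theorem 1.** *Suppose the inputs are well-conditioned and every hidden layer has width $n\le D$.*

*(a) For every labeling and every $L\ge C\log(2D/n)$, some $q$ has $\hat F(q)\le CnL$.*

*(b) If $s^2<2$ and $|\sum_kt_k|\le D/2$, then $\hat F(q)\ge cn\log(2D/n)$ for every depth and every $q$.*

Random labels meet the balance condition with probability at least $1-2e^{-D/8}$. For such labels and $s^2<2$,

$$\inf_{L,q}\hat F(q)=\Theta\big(n\log(2D/n)\big).$$

Hence the deterministic cost remains of order $D$ at all depths only when the width is of order $D$.

Well-conditioned inputs require $d\ge D$. The failure also occurs with only $\log_2D$ input features.

**Theorem 2.** *Suppose the inputs are the $D=2^d$ points of $\{-1,1\}^d$. Let the first hidden layer have width $2^d$ and the others width $n$.*

*(a) For every labeling and every $L\ge Cd^2$, some $q$ has $\hat F(q)\le CnL$.*

*(b) Let $s^2<2$, $d\ge C$ and $n\le2^{d/20}$. With probability at least $1-e^{-D/200}$ over uniform labels, $\hat F(q)\ge cnd^2$ for every $L\ge2$ and every $q$.*

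At fixed $n$, the deterministic objective therefore assigns every Boolean function of $d$ bits a description length of $O(d^2)$ nats, although there are $2^{2^d}$ such functions.

The next statement concerns every near-optimizer of the objective, including ones unrelated to our construction.

**Corollary 2.1.** *Fix an architecture as in Theorem 1(a) or 2(a), and put $\gamma=(CnL+1)/D$. With probability at least $1-e^{-\gamma D}$ over uniform labels, every $q$ within one nat of minimizing $\hat F$ satisfies*

$$\frac1D\sum_k\big[(t_k-\hat\mu_k)^2+\hat\sigma_k^2\big]\le2\tau^2\gamma,\qquad \frac1D\sum_k\mathbb E_q(t_k-f(\mathbf x_k))^2\ge1-4\sqrt\gamma.$$

At fixed width and the smallest admissible depth, $\gamma\to0$. The reported training error then tends to zero. The true training error is asymptotically at least $1$, which is the error of predicting zero.

### 3.4 Shallow Networks

**Theorem 3.** *With one hidden layer, $\hat F(q)\ge F_0$ for all data and all $q$. With two hidden layers of fixed width $n$, well-conditioned inputs and arbitrary labels,*

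$$\limsup_{D\to\infty}\frac1D\inf_q\hat F(q)\le\frac{\pi-1}{\tau^2n}.$$

For $\tau=1$ we have $c_\tau>0.219$. The lower-bound property thus fails by an amount linear in $D$ for every fixed $n\ge10$. The training experiments of Wright et al. (2024) use one hidden layer, so our negative results do not apply to them.

## 4 PROPAGATION ACROSS LAYERS

A true random layer cannot make two input distributions easier to distinguish. Gaussian replacement can, because it turns a second moment carried by rare events into the typical scale of the next layer. Two lemmas quantify this effect.

### 4.1 Amplification

**Lemma 1.** *Let $A\ge4$ and $\delta,\varepsilon\in(0,\frac12]$. Suppose that the propagated second moments at a hidden layer of width $n$ depend on the input only through its label. Write them as $a_j^\pm$, and assume*

$$a_j^-\le a_j^+\le A,\qquad a_1^+\ge1/A,\qquad a_1^-\le(1-\delta)a_1^+.$$

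*There is $C=C(s,A)$ such that, for every $H\ge C\log\frac1{\delta\varepsilon}$, one can append $H$ hidden layers of width $n$ and an output layer, with total KL cost at most $CnH$, so that $(t_k-\hat\mu_k)^2+\hat\sigma_k^2\le\varepsilon$ for all $k$.*

Writing $D$ labels into the first layer at amplitude $\delta$ costs $O(D\delta^2)$. Amplifying them costs $O(n\log(1/\delta))$. Balancing the two gives the rate in Theorem 1.

All appended layers have diagonal covariance matrices. Better formulas for off-diagonal entries therefore cannot remove the effect.

### 4.2 Contraction

Identify propagated moments with the Gaussian law that has those moments. Let $\Delta$ be the infimum of $(\mathbb E|\mathbf z-\mathbf z'|^2)^{1/2}$ over jointly Gaussian couplings of two such laws.

**Lemma 2.** *The activation step does not increase $\Delta$. If $s^2<2$, there are $\theta<1$ and $C$, depending only on $s$, such that an $n\times n$ hidden layer with KL cost $\kappa$ multiplies $\Delta$ by at most $\theta e^{C\kappa/n}$.*

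The exponents add across layers. Amplification by a factor $R>1$ thus costs $\Omega(n\log R)$, however the cost is spread over depth.

## 5 CONCLUSION

Exact activation covariances do not make the deterministic ELBO a lower bound. For deep networks its optimum can fit noise at a cost logarithmic in the sample size, and we have matched this rate from below.

Our results concern global optima for ReLU networks with fixed observation noise. We have not shown that gradient descent finds these optima. The constructions work for every prior scale, but the matching lower bounds require $s^2<2$. Their extension to the Kaiming value $s^2=2$ remains open.

## A RANDOM LABELS, PROOF

*Proof of Proposition 1.* For any real $f$, one of the two labels satisfies $|t-f|\ge1$. Averaging over labels gives $\mathbb E_te^{-F_0}\le e^{-c_\tau D}$, and Markov's inequality proves (a).

For (b), let $\bar f$ be $f$ clipped to $[-1,1]$, and put $Z=\sum_kt_k\bar f(\mathbf x_k)$. Then $\sum_k(t_k-f(\mathbf x_k))^2\ge D-2Z$. Hoeffding's lemma gives $\mathbb E_t\mathbb E_pe^{2\sqrt\gamma Z}\le e^{2\gamma D}$. Hence $\log\mathbb E_pe^{2\sqrt\gamma Z}\le3\gamma D$ with probability at least $1-e^{-\gamma D}$. On this event, change of measure gives

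$$2\sqrt\gamma\,\mathbb E_qZ\le\mathrm{KL}(q\|p)+\log\mathbb E_pe^{2\sqrt\gamma Z}\le4\gamma D.\qquad\square$$

*Proof of Corollary 2.1.* By part (a) of the relevant theorem, $\hat F(q)\le\gamma D$. Both terms of $\hat F$ are nonnegative, so each is at most $\gamma D$. Apply Proposition 1(b). $\square$

## B AMPLIFICATION, PROOF

We prove Lemma 1. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and write

$$\psi(\mu,\sigma^2)=\mathbb E\,g(\mu+\sigma\xi)^2,\qquad\xi\sim\mathcal N(0,1).$$

Since $g^2$ is convex and nondecreasing, $\psi$ is nondecreasing in both arguments. For $0<r\le1$,

$$\psi(-1,r)=r\int_0^\infty y^2\phi(y+r^{-1/2})\,dy\le re^{-(1/r-1)/2}\psi(-1,1)\le r^{3/2}\psi(-1,1).\tag{4}$$

### B.1 The Appended Layers

Put $U=1+s^2A$, and choose $B$ with $\psi(-B,U)\le1$. Each appended layer is specified by four numbers $(w,\beta,S,\eta)$, with $S\ge0$ and $0<\eta\le1$.

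- Rows $2,\dots,n$ have zero weight means, prior variances and bias mean $-B$.
- Row 1 has $M_{11}=w$, all other weight means zero, and bias mean $\beta$. Its variances are $V_{1j}=\eta\omega+S\mathbf 1\{j=1\}$ and $v_1=\eta$.

The output layer consists of row 1 alone. By (1), a layer costs at most

$$Cn\big(1+w^2+\beta^2+S+\log(1/\eta)\big).\tag{5}$$

Suppose the incoming second moments are at most $A$, and put $u=1+\omega\sum_ja_j\le U$. By (2), the new pre-activation covariance is diagonal. Neurons $2,\dots,n$ have law $\mathcal N(-B,u)$, so their activations have second moment at most $1$. With $z$ the previous activation of neuron 1, its new pre-activation is

$$y\sim\mathcal N\big(w\,\mathbb Ez+\beta,\ w^2\operatorname{Var}z+S\,\mathbb Ez^2+\eta u\big).\tag{6}$$

In each stage below, the second moment of neuron 1 stays at most $4$. The bound $u\le U$ therefore persists.

### B.2 Separating the Labels

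Fix a small constant $\rho_*\in(0,1)$, to be chosen in B.3, and take $\eta<1/U$. Let $u^\pm$ be the value of $u$ for each label. Use

$$w=0,\qquad\beta=-1,\qquad S=(1-\eta u^+)/a_1^+.$$

For label $+1$, (6) gives $\mathcal N(-1,1)$. For label $-1$ it gives $\mathcal N(-1,r)$. Writing $x=1-a_1^-/a_1^+$ for the relative gap and using $u^-\le u^+$,

$$r=\eta u^-+(1-\eta u^+)(1-x)\le1-(1-\eta U)x.$$

The inequalities $a_j^-\le a_j^+$ are preserved. By (4), the new gap is at least

$$G(x)=1-\big(1-(1-\eta U)x\big)^{3/2}.$$

The function $G$ is increasing and concave, with $G(0)=0$. For a sufficiently small constant $\eta$, the ratio $\Gamma=G(1-\rho_*)/(1-\rho_*)$ exceeds $1$. The gap then grows by a factor of at least $\Gamma$ per layer until it reaches $1-\rho_*$, and never falls below that value afterwards.

Thus $O(\log(1/\delta))$ layers, or any larger number, give $a_1^-\le\rho_*$. Each costs $O(n)$, because $S\le\max\{A,1/\psi(-1,1)\}$.

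### B.3 Moving the Label into the Mean

Consider layers with $w=1$ and $\beta=S=0$, and at first omit the term $\eta u$. Such a layer replaces the activation moments $(\mu,\sigma^2)$ by the moments of $g(\mathcal N(\mu,\sigma^2))$.

The mean strictly increases, and the variance does not increase because $g$ is 1-Lipschitz. By homogeneity, the positive ratio $\mu/\sigma$ evolves under a continuous map that lies strictly above the identity. It therefore tends to infinity. For label $+1$, an absolute number $J$ of steps gives moments with $\sigma_J^2/\mu_J^2\le1/400$.

Use these $J$ layers, followed by one with $w=-2/\mu_J$, $\beta=1$ and $S=0$. Now restore the added variances, which lie in $[0,\eta U]$.

For label $+1$, continuity gives $\mathbb E(y+1)^2\le1/40$ when $\eta$ is a small enough constant. For label $-1$, a ReLU cannot increase a second moment, so

$$\mathbb E(y-1)^2\le4\mu_J^{-2}(\rho_*+J\eta U)+\eta U.$$

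Choose first $\rho_*$ and then $\eta$ so that this is also at most $1/40$. At cost $O(n)$, we now have $\mathbb E(y+t)^2\le1/40$ for both labels $t$.

### B.4 Removing the Remaining Error

Use $w=-2$, $\beta=1$ and $S=0$. Suppose the current Gaussian pre-activation satisfies $\mathbb E(y-b)^2\le e\le1/40$, where $b\in\{-1,1\}$. Let $y'$ be the next pre-activation.

- If $b=1$, then $|g(y)-1|\le|y-1|$ gives $\mathbb E(y'+1)^2\le4e+\eta U$.
- If $b=-1$, then $g(y)\le(y+1)^2/4$ and $\mathbb E(y+1)^4\le3e^2$ give $\mathbb E(y'-1)^2\le\frac34e^2+\eta U$.

Two such layers with $\eta=e^2/U$ return to the center $b$. In either order, the new error is at most $20e^2$.

After $j$ pairs the error is therefore at most $2^{-2^j}/20$. Stop at the first $j\ge1$ for which this is at most $\varepsilon$. The values $\log(1/\eta)$ sum to $O(2^j)=O(\log(1/\varepsilon))$, so this stage costs $O(n\log(1/\varepsilon))$ by (5).

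Use the last affine map, with its sign reversed, as the output layer. Add further layers in B.2 to make the number of hidden layers exactly $H$. $\square$

## C CONTRACTION, PROOF

We prove Lemma 2.

### C.1 The Activation Step

Let $(\mathbf y,\mathbf y')$ be jointly Gaussian. Let $\Pi$ be the orthogonal projection in $L^2$ onto polynomials of degree at most $K$ in $(\mathbf y,\mathbf y')$, with $\Pi$ the identity if $K=\infty$. Using fresh independent standard normals $\zeta_i$, put

$$\tilde z_i=\Pi g(y_i)+\|(1-\Pi)g(y_i)\|_2\,\zeta_i,$$

and define $\tilde z_i'$ with the same $\zeta_i$.

The coefficient of the Hermite polynomial $\mathrm{He}_r((y_i-\mu_i)/\sigma_i)$ in $g(y_i)$ is $\sigma_i^r\partial_{\mu_i}^r\mathbb Eg(y_i)/r!$. Hence $\tilde{\mathbf z}$ has exact means and variances, and its off-diagonal covariances are the first $K$ terms of (3). These are the propagated moments.

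Orthogonality and the reverse triangle inequality give

$$\mathbb E|\tilde{\mathbf z}-\tilde{\mathbf z}'|^2\le\mathbb E|g(\mathbf y)-g(\mathbf y')|^2\le\mathbb E|\mathbf y-\mathbf y'|^2.\tag{7}$$

Replacing $(\tilde{\mathbf z},\tilde{\mathbf z}')$ by the Gaussian pair with the same joint mean and covariance leaves the left side unchanged. This proves the first claim.

### C.2 A Full Layer

Let $(\mathbf z,\mathbf z')$ be a jointly Gaussian coupling of the incoming laws, with $\mathbb E|\mathbf z-\mathbf z'|^2=\Delta^2$. Define

$$\alpha_j=\|z_j\|_2,\qquad\sigma_i^2=v_i+\sum_jV_{ij}\alpha_j^2,\qquad\mathbf u=\mathbf M\mathbf z+\boldsymbol\beta,$$

and their primed versions. Assume $|\boldsymbol\alpha|\le|\boldsymbol\alpha'|$. With fresh independent standard normals $\xi_i$, the variables $y_i=u_i+\sigma_i\xi_i$ and $y_i'=u_i'+\sigma_i'\xi_i$ realize (2).

Put $\chi=\kappa/n$. By (1), $\|\mathbf M\|_F\le s\sqrt{2\chi}$. Therefore

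$$\|g(\mathbf y)-g(\mathbf y')\|_2\le s\sqrt{2\chi}\,\Delta+\Big(\sum_iE_i\Big)^{1/2},\tag{8}$$

where $E_i=\mathbb E\big[g(u_i+\sigma_i\xi_i)-g(u_i+\sigma_i'\xi_i)\big]^2\le(\sigma_i-\sigma_i')^2$.

The reverse triangle inequality gives $(\sigma_i-\sigma_i')^2\le\sum_jV_{ij}(\alpha_j-\alpha_j')^2$ and $|\boldsymbol\alpha-\boldsymbol\alpha'|\le\Delta$. Also $(\sqrt x-1)^2\le h(x)$. For any set $I$ of rows, (1) and Minkowski's inequality then yield

$$\sum_{i\in I}(\sigma_i-\sigma_i')^2\le\Delta^2\max_j\sum_{i\in I}V_{ij}\le s^2\big(\sqrt{|I|/n}+\sqrt{2\chi}\big)^2\Delta^2.\tag{9}$$

By (7)–(9), the layer always multiplies $\Delta$ by at most $s(1+2\sqrt{2\chi})$.

For small $\chi$ we improve this bound. Put $Q=1+\omega|\boldsymbol\alpha|^2$. Call row $i$ *bad* if $v_i<1/2$, if some $V_{ij}<\omega/2$, or if $\mathbb Eu_i^2>\sqrt\chi\,Q$.

Since $h>1/6$ on $(0,1/2]$, at most $12\chi n$ rows meet one of the first two conditions. Since

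$$\mathbb E|\mathbf u|^2\le2\|\mathbf M\|_F^2|\boldsymbol\alpha|^2+2|\boldsymbol\beta|^2\le4\kappa Q,$$

at most $4\sqrt\chi\,n$ rows meet the third.

In every other row, $\sigma_i^2$ and $\sigma_i'^2$ are at least $Q/2$. Both terms inside $E_i$ then vanish when $\xi_i\le-|u_i|\sqrt{2/Q}$. For $R\ge0$ we have $\mathbb E[\xi^2\mathbf 1\{\xi>-R\}]\le(1+R^2)/2$, so

$$E_i\le\big(\tfrac12+\sqrt\chi\big)(\sigma_i-\sigma_i')^2.$$

Applying (9) separately to the two classes of rows bounds the factor by

$$s\Big[2\sqrt{2\chi}+\big(\tfrac12+\sqrt\chi\big)^{1/2}\big(1+\sqrt{2\chi}\big)+\big(12\chi+4\sqrt\chi\big)^{1/2}\Big].$$

This tends to $s/\sqrt2<1$ as $\chi\to0$. Choose $\theta\in(s/\sqrt2,1)$ and $\chi_0>0$ so that the factor is at most $\theta$ for $\chi\le\chi_0$. Finally choose $C$ so that $s(1+2\sqrt{2\chi})\le\theta e^{C\chi}$ for $\chi>\chi_0$. $\square$

## D WELL-CONDITIONED INPUTS, PROOF

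### D.1 Proof of Theorem 1(a)

Put $\delta_0=\sqrt{n/D}$ and $\sigma^2=1+s^2$. The equations $\mathbf m\cdot\mathbf x_k=\delta_0\mathbf 1\{t_k=1\}$ have a solution with $|\mathbf m|^2\le\delta_0^2D/(d\lambda)$.

Give the first neuron the weight mean $\mathbf m$, and leave the rest of the first layer at the prior. This costs at most $\delta_0^2D/(2s^2\lambda)=O(n)$.

All activation second moments equal $\sigma^2/2$, except that $a_1^+=\psi(\delta_0,\sigma^2)$. By convexity,

$$\sigma^2/2+2\sigma\phi(0)\delta_0\le a_1^+\le1+\sigma^2.$$

Apply Lemma 1 with $\delta=c\delta_0$ and $\varepsilon=n/(2D)$. $\square$

### D.2 Proof of Theorem 1(b)

Let $\kappa=\mathrm{KL}(q\|p)$. Compare the first pre-activation at $\mathbf x_k$ with the reference law $\mathcal N(\boldsymbol\beta,\operatorname{diag}(v_i+s^2))$, which does not depend on $k$. Since $s^2=\omega\sum_jx_{kj}^2$, their distance satisfies

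$$\Delta_k^2\le|\mathbf M\mathbf x_k|^2+\sum_{i,j}x_{kj}^2\big(\sqrt{V_{ij}}-\sqrt\omega\big)^2.$$

The input matrix has squared operator norm at most $d\Lambda$. Summing over $k$ and using (1) gives $\sum_k\Delta_k^2\le2s^2\Lambda\kappa$.

Let $\mu^\circ$ be the output mean obtained by propagating the reference law. The output weight mean has squared norm at most $2s^2\kappa/n$, so Lemma 2 gives

$$\sum_k(\hat\mu_k-\mu^\circ)^2\le4s^4\Lambda\,\frac{\kappa^2}{n}\,e^{C\kappa/n}.\tag{10}$$

If $\sum_k(t_k-\hat\mu_k)^2\ge D/4$, then $\hat F\ge D/(8\tau^2)\ge cn\log(2D/n)$.

Otherwise, note that the balance condition gives $\sum_k(t_k-\mu^\circ)^2\ge3D/4$. By the triangle inequality, the left side of (10) is at least $D/9$. Hence

$$1+D/n\le1+C(\kappa/n)^2e^{C\kappa/n}\le e^{C'\kappa/n},$$

and $\hat F\ge\kappa\ge cn\log(2D/n)$. $\square$

## E THE BOOLEAN CUBE, PROOF

### E.1 Proof of Theorem 2(a)

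Put $\sigma^2=1+s^2$ and $\nu=\sigma2^{-d}/(3d)$, and abbreviate $\psi(\cdot,\sigma^2)$ to $\psi$. Index the first-layer neurons by $\mathbf w\in\{-1,1\}^d$. Give neuron $\mathbf w$ the weight mean $\nu\mathbf w$, the bias mean $2d\nu$ and prior variances. The total cost is $O(2^dd^2\nu^2)=O(1)$.

The second moment of this neuron at $\mathbf x$ is $\Psi(\mathbf w\circ\mathbf x)$, where $\circ$ is the element-wise product and

$$\Psi(\mathbf y)=\psi\Big(\nu\big(2d+\textstyle\sum_iy_i\big)\Big).$$

We first bound every Fourier coefficient of $\Psi$ away from zero. For $\mu\in[d\nu,3d\nu]$, the ratio $b=\mu/\sigma$ lies in $[2^{-d}/3,2^{-d}]$. On this interval $\psi$, $\psi'$ and $\psi''=2\Phi(b)$ are bounded below by positive constants. For $3\le r\le d$,

$$|\psi^{(r)}(\mu)|=2\sigma^{2-r}\,|\mathrm{He}_{r-3}(b)|\,\phi(b).$$

Ordered by degree, the nonzero terms of this Hermite polynomial alternate in sign. Each is at most $db^2/2\le1/2$ times the previous one in absolute value. The lowest term is a nonzero integer multiple of $1$ or $b$, so $|\mathrm{He}_{r-3}(b)|\ge b/2$. Thus each $\psi^{(r)}$ with $r\le d$ has constant sign on the interval and magnitude at least $e^{-Cd}$.

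For $T\subseteq\{1,\dots,d\}$, apply the fundamental theorem of calculus in each coordinate of $T$:

$$\hat\Psi(T):=2^{-d}\sum_{\mathbf y}\Psi(\mathbf y)\prod_{i\in T}y_i=\nu^{|T|}\,\mathbb E\,\psi^{(|T|)}\Big(\nu\big(2d+\textstyle\sum_iY_i\big)\Big).$$

Here the $Y_i$ are independent, uniform on $[-1,1]$ for $i\in T$ and uniform on $\{-1,1\}$ otherwise. It follows that

$$\Psi_{\min}:=\min_T|\hat\Psi(T)|\ge e^{-Cd^2}.$$

By Fourier inversion and Parseval's identity, there is a function $R$ on the cube with

$$2^{-d}\sum_{\mathbf w}R(\mathbf w)\Psi(\mathbf w\circ\mathbf x)=\mathbf 1\{t(\mathbf x)=-1\},\qquad\sum_{\mathbf w}R(\mathbf w)^2\le2^d/\Psi_{\min}^2.$$

Put $\delta_1=2^{-d/2}\Psi_{\min}/2$. Leave the second layer at the prior, except that $V_{1\mathbf w}=\omega(1-\delta_1R(\mathbf w))$. We have $\sum_{\mathbf w}(\delta_1R(\mathbf w))^2\le1/4$, and $h(1-x)\le x^2$ for $|x|\le1/2$. These variances are therefore positive and cost at most $1/8$.

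Every second-layer pre-activation has mean zero. Its variance is $1+s^2\hat\Psi(\emptyset)$, except that the variance of neuron 1 is smaller by $s^2\delta_1$ when the label is $-1$. Apply Lemma 1 with $\delta=e^{-Cd^2}$ and $\varepsilon=1/(2D)$. $\square$

### E.2 Proof of Theorem 2(b)

Consider all depths $L\ge2$ and all $q$ with $\kappa=\mathrm{KL}(q\|p)\le c_1nd^2$, where $c_1\le1$ is chosen below. We show that their prediction vectors $(\hat\mu_k)$, clipped to $[-1,1]$, have a $1/4$-net in the supremum norm of size $e^{o(D)}$. Throughout, $d$ is large. By (1), every mean and standard deviation in $q$ is at most $2^d$ in absolute value.

**Sensitivity to the second layer.** Let $\boldsymbol\mu(\mathbf x)$ and $\boldsymbol\Sigma(\mathbf x)$ be the second-layer pre-activation moments. Their entries are bounded by $2^{O(d)}$. By Lemma 2, the output mean is a Lipschitz function of these moments with respect to $\Delta$, with constant

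$$s\sqrt{2\kappa/n}\;\theta^{L-2}e^{C\kappa/n}\le\theta^L2^{d^2/50},\tag{11}$$

provided $c_1$ is small enough.

Put $\zeta=2^{-d^2/20}$. For positive semidefinite matrices, $\|\boldsymbol\Sigma^{1/2}-\boldsymbol\Sigma'^{1/2}\|_{\rm op}\le\|\boldsymbol\Sigma-\boldsymbol\Sigma'\|_{\rm op}^{1/2}$. Two sets of moments that agree entrywise within $\zeta$ therefore have $\Delta\le2n\sqrt\zeta$. By (11), they give output means within $1/8$ of each other.

By (2), each entry of $\boldsymbol\mu(\mathbf x)$ and $\boldsymbol\Sigma(\mathbf x)$ is a constant plus a sum over first-layer neurons. Each summand combines that neuron's activation mean, variance and second moment, with coefficients of magnitude at most $4^d$. Call a neuron *light* if its incoming weights and bias cost at most $2^{-d/2}$, and *heavy* otherwise.

**Light neurons.** A light neuron has pre-activation mean $\beta+\mathbf m\cdot\mathbf x$, with $|\beta|\le1$ and $|\mathbf m\cdot\mathbf x|\le2\cdot2^{-d/4}$. Its pre-activation variance lies in $[1/2,6]$ and does not depend on $\mathbf x$, because $x_j^2=1$.

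The three activation statistics are entire functions of the pre-activation mean, uniformly bounded on the complex disc of radius $2$. Expand them about $\beta$ to degree $\lfloor d/4\rfloor$. By Cauchy's estimate, the error in each entry, summed over all light neurons, is at most $2^{-d^2/16+O(d)}\le\zeta/8$.

The approximating functions, including the constant terms, are polynomials of degree at most $d/4$ on the cube. They lie in a ball of radius $2^{O(d)}$ in a space of dimension

$$\sum_{r\le d/4}\binom dr\le D^{0.82}.$$

A volume argument partitions this ball into $\exp O(d^2D^{0.82})$ cells of diameter at most $\zeta/4$. There are at most $2n^2\le2D^{0.1}$ entries, so the number of ways to choose a cell for each is $\exp O(d^2D^{0.92})$.

**Heavy neurons.** There are at most $\kappa2^{d/2}$ heavy neurons. Each is described by $2(d+1+n)$ incoming and outgoing means and standard deviations.

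Their total contribution is $2^{O(d)}$-Lipschitz in these numbers, since the mean and the root mean square of $g(\mu+\sigma\xi)$ are 1-Lipschitz in $(\mu,\sigma)$. Specifying the numbers to precision $2^{-d^2}$ determines the contribution within $\zeta/4$. This takes $\exp O(d^5D^{0.6})$ choices.

Two distributions that agree in all choices so far have second-layer moments within $\zeta$ at every input.

**Later layers.** If $L>Cd^2$, then (11) puts all predictions within $1/8$ of one constant. A bounded number of net points covers this case.

Otherwise the later layers have $O(n^2d^2)$ means and standard deviations. Perturb each by at most $\zeta'$, and couple the two networks with common noise as in Appendix C. Each layer satisfies

$$\Delta_{\rm out}\le2^{O(d)}\big(\Delta_{\rm in}+\zeta'(1+\|\mathbf z\|_2)\big),$$

and multiplies $1+\|\mathbf z\|_2$ by at most $2^{O(d)}$. The output mean thus changes by at most $2^{O(d^3)}\zeta'$. Precision $\zeta'=2^{-Cd^3}$ makes this at most $1/8$, and takes $\exp O(n^2d^5)$ choices.

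Picking one distribution from each nonempty combination of choices gives the required net.

**Union bound.** The net does not depend on the labels. For each of its points $\mathbf f\in[-1,1]^D$, Hoeffding's inequality gives $\mathbb P(\mathbf t\cdot\mathbf f\ge D/8)\le e^{-D/128}$. With probability at least $1-e^{-D/200}$, none of these events occurs. Every $q$ under consideration then has

$$\sum_k(t_k-\hat\mu_k)^2\ge D-2(D/8+D/4)=D/4.$$

Consequently every $q$ satisfies $\hat F(q)\ge\min\{c_1nd^2,\,D/(8\tau^2)\}\ge cnd^2$. $\square$

## F SHALLOW NETWORKS, PROOF

We prove Theorem 3. With one hidden layer, the pre-activations are independent Gaussians, and (2) gives the true output moments. So $\hat F$ is the ordinary variational cost, which is at least $F_0$.

For two hidden layers, we may assume that at most half the labels are $+1$, by reversing the output sign if necessary. Fix $\delta,B,\eta>0$ and put $\sigma^2=1+s^2$.

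As in Appendix D.1, give the first neuron the pre-activation $\mathcal N(-B+\delta\mathbf 1\{t=1\},\sigma^2)$. This costs at most $B^2/2+\delta^2D/(2s^2\lambda)$. Comparing the two Gaussian densities on $[0,\infty)$ gives

$$\rho:=\frac{\psi(-B,\sigma^2)}{\psi(-B+\delta,\sigma^2)}\le\exp\Big(-\frac{B\delta-\delta^2/2}{\sigma^2}\Big).$$

In the second layer, take all means zero, $V_{i1}=1/\psi(-B+\delta,\sigma^2)$ for every $i$, and all other variances $\eta$. The propagated pre-activations are independent and centered. Their variance is $1+O(n\eta)$ for label $+1$ and $\rho+O(n\eta)$ for label $-1$.

In the output layer, take weight means $2\sqrt{2\pi}/n$, bias mean $-1$ and variances $\eta$. The variable $g(\xi)$ has mean $1/\sqrt{2\pi}$ and variance $\frac12-\frac1{2\pi}$. As $\eta\to0$ and $B\to\infty$, the output mean and variance therefore tend to $(1,\,4(\pi-1)/n)$ for label $+1$, and to $(-1,0)$ for label $-1$.

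Apart from the term $\delta^2D/(2s^2\lambda)$, the KL cost does not depend on $D$. Divide $\hat F$ by $D$, and let $D\to\infty$, $\eta\to0$, $B\to\infty$ and $\delta\to0$, in that order. The resulting bound is

$$\frac12\cdot\frac1{2\tau^2}\cdot\frac{4(\pi-1)}n=\frac{\pi-1}{\tau^2n}.\qquad\square$$
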